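\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\numberwithin{equation}{section}
\def\bigO{\mathcal{O}}

\title{How to share a cake when the guests keep changing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake is shared by $n$ persons, and each of them must have at least $1/n$ of it for her own non-atomic measure. From time to time one person is replaced by a newcomer whose preferences were secret until then. Must we divide the whole cake again?

We give a deterministic algorithm in the Robertson-Webb model which keeps the division exactly proportional through any sequence of replacements. After an initialization with $\bigO(n\log^3 n)$ queries, it asks $\bigO(\log^7 n)$ queries and modifies $\bigO(\log^7 n)$ shares per replacement, in the amortized sense. Each share is a union of $\bigO(\log^2 n)$ intervals. No such result holds for connected shares: some sequences of replacements then force every share to change every time, and force a deterministic algorithm to ask $\Omega(n)$ queries per replacement.
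\end{abstract}

\maketitle

\section*{Introduction}

The best known rule for sharing a good is ``Cut and Choose''. One person makes two parts between which she is indifferent, and the other takes the part she prefers. Since the work of Steinhaus \cite{Steinhaus}, many rules have been found for $n$ persons. Most of them suppose that these persons are gathered once and for all. However, the goods which a cake stands for, such as a timetable or a band of frequencies, remain in use for a long time, and their users change. When one user is replaced, how many of the others must be consulted, and how many must move?

Let us first fix the vocabulary. The cake is the interval $[0,1]$, and the preferences of an agent $i$ are given by a non-atomic Borel probability measure $\mu_i$ on it. A \emph{division} among $n$ agents is a partition of the cake into $n$ shares, one for each agent, each share being a finite union of intervals. Single points have no value, so we ignore overlaps at endpoints. A division is \emph{proportional} if every agent values her share at least $1/n$. It is \emph{simple} if every share is one interval.

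We work in the model of Robertson and Webb \cite{RobertsonWebb,WoegingerSgall}. A mediator has access to the measures through two kinds of queries, and all other computations are free.
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$.
\item $cut_i(x,\alpha)$, where $0\leq\alpha\leq\mu_i([x,1])$, returns the smallest $y\geq x$ such that $\mu_i([x,y])=\alpha$.
\end{enumerate}

For a fixed set of agents the complexity of proportional division is known. The ``Divide and Conquer'' algorithm of Even and Paz \cite{EvenPaz} finds a simple proportional division with $\bigO(n\log n)$ queries. Every deterministic algorithm needs $\Omega(n\log n)$ queries in the worst case, even if the shares may be disconnected \cite{EdmondsPruhs,CsehFleiner}. Recently, Shah \cite{Shah} has given a randomized algorithm with $\bigO(n)$ expected queries, and Arndt, Im, Moseley and Pruhs \cite{Arndt} a deterministic one with $\bigO(n)$ cut queries and $\bigO(n^2)$ evaluations.

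Our starting point is a theorem of Ch\`eze \cite{Cheze}. With $\bigO(n\log n)$ queries to only $n-1$ agents, one can cut the cake into $n$ intervals such that, whichever interval the last agent takes, the other intervals can be distributed proportionally. This last agent is called the \emph{secret agent}. The existence of such partitions goes back to Woodall \cite{Woodall}, see also \cite{Asada}, and other fairness notions are treated in \cite{Arunachaleswaran}. Thus one seat at the table can pass from person to person without any new cut. But this seat is fixed in advance, and Ch\`eze observes that no partition can be prepared for two secret agents, since both may care about the same piece only.

In this article \emph{every} seat can change hands, any number of times. There are always $n$ agents present. In a \emph{replacement}, one of them leaves and a new agent arrives. The mediator does not know beforehand who will leave, and can only query the agents who are present. So the measure of each newcomer is secret until she arrives. An agent who changes her preferences is a special case of a replacement. We say that an algorithm \emph{maintains} a proportional division if it gives one for the initial agents, and gives one for the agents present after each replacement. An agent is \emph{disturbed} by a replacement if she is present before and after it and her share changes.

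Starting again after each replacement costs at least a linear number of queries, and may disturb everybody. Our main result is that a polylogarithmic amount of work is enough.

\begin{Thm}\label{thm:main}
Let $n\geq 2$. In the Robertson-Webb model, there is a deterministic algorithm which maintains a proportional division among $n$ agents and has the following properties:
\begin{itemize}
\item the initial division is computed with $\bigO(n\log^3 n)$ queries,
\item for every sequence of replacements and every $T\geq 1$, the first $T$ replacements cause in total $\bigO(T\log^7 n)$ queries and $\bigO(T\log^7 n)$ disturbances,
\item every share is always a union of $\bigO(\log^2 n)$ intervals.
\end{itemize}
The implied constants are absolute.
\end{Thm}

No approximation is made here. All $n$ seats are occupied, each agent has at least $1/n$, and nothing is assumed about the densities of the measures. As the algorithm is deterministic, the replacements may be chosen by an adversary who sees the current division.

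The theorem tells us in particular what can be done about $k$ secret agents, for any $k\leq n$. We let $k$ fictitious agents with the Lebesgue measure hold their seats. When the true agents come, they are served with $\bigO(k\log^7 n)$ queries, and all but $\bigO(k\log^7 n)$ of the shares prepared in their absence are left untouched. Unlike the secret agent of \cite{Cheze}, they answer queries once they have arrived, and some pieces are cut again. Ch\`eze's observation shows that new cuts cannot be avoided.

The algorithms of \cite{EvenPaz} and \cite{Cheze} give connected shares and ours does not. This is necessary.

\begin{Thm}\label{thm:connected}
Let $T\geq n\geq 2$. There are $n$ initial agents and a sequence of $T$ replacements such that:
\begin{itemize}
\item if all the successive divisions are simple and proportional, then each replacement disturbs all the $n-1$ agents who stay, even if the measures and the sequence are known in advance,
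\item a deterministic algorithm which maintains a simple proportional division on every input asks at least $nT/12$ queries during these replacements.
\end{itemize}
\end{Thm}

Changing populations have been studied before. In Fink's protocol \cite{Fink} agents join one at a time, and each newcomer takes something from every earlier agent. In Walsh's online model \cite{Walsh} the shares are given for good, and proportionality has to be weakened. Segal-Halevi \cite{SegalHalevi} redivides a cake while protecting a part of the value of the former shares. The closest works are those which limit the number of disturbed agents. Friedman, Psomas and Vardi \cite{Friedman} do so for a homogeneous resource. For a heterogeneous cake, Li, Li and Li \cite{LiLiLi} disturb one agent per arrival and guarantee a fraction $\Omega(1/\log n)$ of the proportional share. In these two papers the number of agents varies, and then approximation is unavoidable: if identical agents are joined by one more, exact proportionality requires all of them to give something up. Replacements do not have this obstruction, but to our knowledge no sublinear bound was known for them, for queries or for disturbances.

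The bounds of Theorem~\ref{thm:main} are amortized: an occasional replacement makes the algorithm rebuild everything. We do not know if a polylogarithmic bound can hold for each single replacement, or with a bounded number of intervals per share. We have not tried to optimize the exponent $7$, but for the queries of a deterministic algorithm it cannot go below $1$. Indeed, fix any history and then replace the $n$ present agents one after the other. The measures of the old agents are fixed, so these $n$ steps form a deterministic algorithm for proportional division among the $n$ newcomers. By \cite{EdmondsPruhs,CsehFleiner}, some choice of the newcomers forces $\Omega(n\log n)$ queries, and this can be repeated.

Here is the idea of the proof. In ``Divide and Conquer'' each agent marks the middle of the cake, and the cut is made at the median mark. Ch\`eze uses the fact that the owner of this mark accepts both halves, so that she can go to the half which the secret agent does not choose. A single such agent cannot absorb a stream of newcomers who all want the same half. We therefore widen the cut into an interval, the \emph{reserve}, which contains all the marks except a fraction $\bigO(1/\log n)$ on each side. An agent whose mark is in the reserve accepts either side, provided that she receives a suitable part of the reserve as a compensation. The agents with extreme marks need no compensation, and for this reason the reserve is not fully used. So, even if there is no value to spare, we obtain spare room in the reserve, and a large majority of agents who can change sides.

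In Section~\ref{sec:lazy} we show how to manage an interval which is not fully used. In Section~\ref{sec:split} we construct the reserve. Theorem~\ref{thm:main} is proved in Section~\ref{sec:dynamic} and Theorem~\ref{thm:connected} in Section~\ref{sec:connected}.

\section{A lazy ``Divide and Conquer'' algorithm}\label{sec:lazy}

Logarithms are in base $2$. The \emph{cost} of a computation is the number of queries plus the number of times an interval is handed to an agent or taken back from her. We use the Even-Paz algorithm \cite{EvenPaz} in the following form. Given an interval $Y$ and $k\geq 1$ agents, it cuts $Y$ into $k$ intervals and hands to each agent $i$ one which is worth at least $\mu_i(Y)/k$ to her, with cost $\bigO(k\log(2k))$.

For integers $N,q\geq 2$, we define a binary tree $\mathcal{T}(N,q)$ in which each node $v$ has a positive integer weight $n_v$. The root has weight $N$. If $n_v<q$, then $v$ is a leaf. Otherwise $v$ is \emph{internal}, and has two children $v0$ and $v1$ with weights $\lfloor n_v/2\rfloor$ and $\lceil n_v/2\rceil$. By induction, a node $v$ of depth $d$ satisfies
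\begin{equation}\label{eq:weights}
\lfloor N/2^d\rfloor\leq n_v\leq\lceil N/2^d\rceil .
\end{equation}
Hence all depths are at most $\lceil\log N\rceil$. If $v$ is internal, then $n_v\geq2$, so $N/2^d>1$ and
\begin{equation}\label{eq:internal}
n_v\leq 2N/2^d .
\end{equation}

Now let $S$ be an interval and $M\geq 2$ an integer. A \emph{ticket} owned by agent $i$ is a right to a subinterval of $S$ worth at least $\mu_i(S)/M$ to her. An agent may own several tickets. We call $M$ the \emph{capacity} of $S$.

\begin{Prop}\label{prop:lazy}
Let $0<\varepsilon<1$. Suppose that tickets are inserted and deleted one at a time, starting from a given set, and that there are never more than $(1-\varepsilon)M$ of them. Then a deterministic algorithm can honour all the current tickets with disjoint subintervals of $S$. The initialization costs $\bigO(M\log M)$, each deletion costs $1$, and for every $t$ the first $t$ insertions cost $\bigO(t\,\varepsilon^{-1}\log^3M)$ in total.
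\end{Prop}

We rebuild a subtree only after many insertions in it, and we let deeper nodes be slightly more crowded. This way of using spare room is borrowed from the sparse tables of Itai, Konheim and Rodeh \cite{Itai}.

Set $q=\lceil 6\lceil\log M\rceil/\varepsilon\rceil$. Each node $v$ of $\mathcal{T}(M,q)$ has an interval $Y_v$, a set $A_v$ of tickets and a counter. The root has the interval $S$ and all the tickets.

\medskip
\noindent\textsf{Lazy build}\\
\textsf{Inputs:} A node $v$, with $Y_v=[a,b]$ and $A_v$.\\
\textsf{Outputs:} A subinterval of $Y_v$ for each ticket of $A_v$.
\begin{enumerate}
\item Take back the intervals handed out in the subtree of $v$, erase the data of the descendants of $v$, and set the counter of $v$ to $0$. Set $k:=|A_v|$.
\item If $v$ is a leaf, apply the Even-Paz algorithm to $Y_v$, treating each ticket as a separate agent, and stop. (Do nothing if $k=0$.)
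\item For each ticket of $A_v$, with owner $i$, compute the mark $cut_i\big(a,\frac{n_{v0}}{n_v}\mu_i(Y_v)\big)$. Sort the tickets by increasing marks. Let $c$ be the mark of rank $\lfloor k/2\rfloor+1$, or $c:=a$ if $k=0$.
\item Give $[a,c]$ and the first $\lfloor k/2\rfloor$ tickets to $v0$. Give $[c,b]$ and the other tickets to $v1$. Run \textsf{Lazy build}$(v0)$ and \textsf{Lazy build}$(v1)$.
\end{enumerate}

\medskip
\noindent\textsf{Lazy insert}\\
\textsf{Inputs:} A node $v$, a new ticket $\tau$ with owner $i$.\\
\textsf{Outputs:} A subinterval of $Y_v$ for each ticket of $A_v\cup\{\tau\}$.
\begin{enumerate}
\item Add $\tau$ to $A_v$ and increase the counter of $v$ by $1$.
\item If $v$ is a leaf, or if its counter is at least $n_v/q$, run \textsf{Lazy build}$(v)$ and stop.
\item With two evaluations, find a child $u$ of $v$ such that
\begin{equation}\label{eq:density}
\frac{\mu_i(Y_u)}{n_u}\geq\frac{\mu_i(Y_v)}{n_v},
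\end{equation}
and run \textsf{Lazy insert}$(u,\tau)$.
\end{enumerate}

\medskip
We initialize with \textsf{Lazy build} at the root, and we insert with \textsf{Lazy insert} at the root. To delete a ticket, we remove it from the sets $A_v$ and take back its interval.

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
A child satisfying \eqref{eq:density} exists because $\mu_i(Y_v)=\mu_i(Y_{v0})+\mu_i(Y_{v1})$ and $n_v=n_{v0}+n_{v1}$. By the choice of $c$, inequality \eqref{eq:density} also holds when \textsf{Lazy build} sends a ticket of agent $i$ from $v$ to a child $u$. Therefore, if a leaf $u$ holds a ticket of agent $i$, then $\mu_i(Y_u)/n_u\geq\mu_i(S)/M$. The Even-Paz algorithm honours this ticket as soon as $|A_u|\leq n_u$.

We show by induction on $d$ that a node $v$ of depth $d$ always satisfies
\[
|A_v|\leq\Big(1-\varepsilon+\frac{6d}{q}\Big)\frac{M}{2^d}.
\]
For $d=0$ this is our hypothesis. Let $u$ be a child of a node $v$ of depth $d$, and let $k$ be the size of $A_v$ at the last execution of \textsf{Lazy build}$(v)$. At that time $u$ received at most $(k+1)/2$ tickets. It has received fewer than $n_v/q$ tickets since. Using $n_v\geq q$ and \eqref{eq:internal}, we get
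\[
|A_u|\leq\frac k2+\frac{3n_v}{2q}\leq\frac k2+\frac6q\cdot\frac{M}{2^{d+1}},
\]
and the bound at depth $d+1$ follows. As $6d/q\leq\varepsilon$, we obtain $|A_v|\leq M/2^d$. Since $|A_v|$ is an integer, \eqref{eq:weights} gives $|A_v|\leq n_v$ for every node. Thus the algorithm is correct.

It also follows that \textsf{Lazy build}$(v)$, with its recursive calls, costs $\bigO(n_v\log M)$. This gives the cost of the initialization. When \textsf{Lazy insert} rebuilds a leaf, the cost is $\bigO(q\log M)$ because $n_v<q$. When it rebuilds an internal node $v$, we spread the cost over the calls of \textsf{Lazy insert} at $v$ since its counter was last set to $0$. There are at least $n_v/q$ of them, so each is charged $\bigO(q\log M)$, and no call is charged twice. An insertion makes $\bigO(\log M)$ calls. It is thus charged $\bigO(q\log^2M)=\bigO(\varepsilon^{-1}\log^3M)$.
\end{proof}

\section{Cutting with a reserve}\label{sec:split}

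In this section $N\geq2$ agents share an interval $X=[a,b]$, and $K\geq2$ is an integer. We set $N_0=\lfloor N/2\rfloor$ and $N_1=\lceil N/2\rceil$. Consider a decomposition
\[
X=X_0\sqcup S\sqcup X_1,\qquad X_0=[a,s],\quad S=[s,s'],\quad X_1=[s',b].
\]
The \emph{side} $X_j$ will be shared by $N_j$ agents. The \emph{reserve} $S$ has capacity $KN_0$. It may be reduced to a point.

For any agent $i$ and $j\in\{0,1\}$, the amount that $i$ finds missing on side $j$ is
\[
\delta_{i,j}=\frac{N_j}{N}\,\mu_i(X)-\mu_i(X_j).
\]
These two numbers are known after three evaluations, and they satisfy
\begin{equation}\label{eq:sum}
\delta_{i,0}+\delta_{i,1}=\mu_i(S).
\end{equation}
We say that side $j$ is \emph{admissible} for $i$ if $\delta_{i,j}\leq\mu_i(S)$. By \eqref{eq:sum}, every agent has an admissible side, even if she took no part in the choice of $s$ and $s'$.

For an admissible side $j$, we set $t_{i,j}=0$ if $\delta_{i,j}\leq0$, and $t_{i,j}=\delta_{i,j}/\mu_i(S)$ otherwise. Then $0\leq t_{i,j}\leq1$ and $t_{i,j}\,\mu_i(S)\geq\delta_{i,j}$. The \emph{compensation} of $i$ on side $j$ consists of $\lceil Kt_{i,j}\rceil\leq K$ tickets of the reserve. It is sufficient because, as $N_0\leq N_j$,
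\begin{equation}\label{eq:value}
\frac{\mu_i(X_j)}{N_j}+\lceil Kt_{i,j}\rceil\,\frac{\mu_i(S)}{KN_0}
\;\geq\;\frac{\mu_i(X_j)+\delta_{i,j}}{N_j}\;=\;\frac{\mu_i(X)}{N}.
\end{equation}

We say that $i$ is \emph{free} if both sides are admissible for her. By \eqref{eq:sum}, this is equivalent to $\delta_{i,0}\geq0$ and $\delta_{i,1}\geq0$. A free agent satisfies
\begin{equation}\label{eq:free}
t_{i,0}+t_{i,1}\leq1,
\end{equation}
since this sum is $1$ if $\mu_i(S)>0$ and $0$ if $\mu_i(S)=0$.

The next algorithm chooses the decomposition. It also spreads a prescribed set $B$ of agents almost evenly between the two sides.

\medskip
\noindent\textsf{Split}\\
\textsf{Inputs:} $X=[a,b]$, a set $R$ of $N$ agents, a subset $B\subset R$, an integer $1\leq e\leq N/2$.\\
\textsf{Outputs:} A decomposition $X=X_0\sqcup S\sqcup X_1$ and a partition $R=R_0\sqcup R_1$.
\begin{enumerate}
\item For each $i\in R$ compute $c_i:=cut_i\big(a,\frac{N_0}{N}\mu_i(X)\big)$. Number the agents so that $c_1\leq\dots\leq c_N$. Set $s:=c_e$ and $s':=c_{N-e+1}$.
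\item Put the first $e$ agents in $R_0$ and the last $e$ agents in $R_1$.
\item Make a list of the other $N-2e$ agents in which the members of $B$ come first. Cut this list into consecutive pairs. If $N$ is odd, put the last agent of the list, who is alone, in $R_1$.
\item In each pair, put the agent with the smaller value of $t_{i,0}$ in $R_0$ and the other one in $R_1$. Ties are broken arbitrarily.
\end{enumerate}

\begin{Lem}\label{lem:split}
The algorithm \textsf{Split} asks $\bigO(N)$ queries, and its output has the following properties.
\begin{enumerate}
\item[(a)] For $j=0,1$, the set $R_j$ has $N_j$ members, and side $j$ is admissible for all of them.
\item[(b)] For $j=0,1$, at most $(|B|+1)/2+e$ members of $R_j$ belong to $B$ or are not free.
\item[(c)] The compensations add up to at most $(K+1)(N_0-e)+K$ tickets.
\end{enumerate}
\end{Lem}

\begin{proof}
Each agent answers a bounded number of queries. If $i\leq e$, then $c_i\leq s$, hence $\delta_{i,0}\leq0$. So side $0$ is admissible for $i$ and she needs no ticket there. In the same way, the last $e$ agents can go to side $1$ with no ticket. Any other agent has $s\leq c_i\leq s'$. She is free, because $\delta_{i,0}=\mu_i([s,c_i])$ and $\delta_{i,1}=\mu_i([c_i,s'])$ are nonnegative. There are $N_0-e$ pairs, and each of them sends one agent to each side. This proves (a).

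The agents of the list are free, and the members of $B$ form an initial segment of the list. Thus each side receives at most $\lceil|B|/2\rceil$ members of $B$ from the list. It receives $e$ further agents in Step 2. This proves (b).

Consider a pair with $i\in R_0$ and $i'\in R_1$. By Step 4 and \eqref{eq:free},
\[
t_{i,0}+t_{i',1}\leq t_{i',0}+t_{i',1}\leq1 .
\]
Hence the integer $\lceil Kt_{i,0}\rceil+\lceil Kt_{i',1}\rceil$ is less than $K+2$, and the pair needs at most $K+1$ tickets. An agent left alone needs at most $K$ tickets. This proves (c).
\end{proof}

\section{A dynamic ``Divide and Conquer'' algorithm}\label{sec:dynamic}

We set
\[
\ell=\lceil\log n\rceil,\qquad K=64\,\ell,
\]
and we use the tree $\mathcal{T}(n,K)$. Each node $v$ has an interval $X_v$, a set $R_v$ of $n_v$ agents called its \emph{residents}, and a counter. The root has the whole cake and all the present agents.

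For an internal node $v$ we set $p_v=\lceil n_v/K\rceil$. As $n_v\geq K$, we have
\begin{equation}\label{eq:period}
n_v/K\leq p_v\leq 2n_v/K,
\end{equation}
and in particular $3p_v\leq n_v/2$. Such a node has a decomposition $X_v=X_{v0}\sqcup S_v\sqcup X_{v1}$. The words \emph{admissible}, \emph{free} and \emph{compensation} at $v$ refer to this decomposition, with $N=n_v$. The reserve $S_v$ is managed by its own copy of the algorithm of Proposition~\ref{prop:lazy}, with $M=Kn_{v0}$ and $\varepsilon=1/K$.

An agent is \emph{mobile} at a node $v$ if she is free at every proper ancestor of $v$. Otherwise she is \emph{blocked} at $v$. This can be tested with $\bigO(\ell)$ evaluations. At the root everybody is mobile.

\medskip
\noindent\textsf{DC build}\\
\textsf{Inputs:} A node $v$, with $X_v$ and $R_v$.\\
\textsf{Outputs:} Disjoint parts of $X_v$ for the residents of $v$.
\begin{enumerate}
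\item Take back the intervals handed out in the subtree of $v$. Erase the reserve of $v$, if any, and the data of the descendants of $v$. Set the counter of $v$ to $0$.
\item If $v$ is a leaf, divide $X_v$ among $R_v$ with the Even-Paz algorithm and stop.
\item Compute the set $B$ of residents who are blocked at $v$. Run \textsf{Split}$(X_v,R_v,B,3p_v)$. This gives $X_v=X_{v0}\sqcup S_v\sqcup X_{v1}$ and $R_v=R_{v0}\sqcup R_{v1}$.
\item Initialize the reserve $S_v$ with the compensations of the residents.
\item Run \textsf{DC build}$(v0)$ and \textsf{DC build}$(v1)$.
\end{enumerate}

\medskip
In the next procedure an agent $x$ enters a node and one resident leaves it. Either we name the resident who must leave, or we write $\ast$, which means that any mobile resident will do.

\medskip
\noindent\textsf{DC replace}\\
\textsf{Inputs:} A node $v$, an agent $x\notin R_v$, and $y\in R_v\cup\{\ast\}$.\\
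\textsf{Outputs:} The agent who has left $R_v$.
\begin{enumerate}
\item Increase the counter of $v$ by $1$. If $v$ is a leaf, or if its counter is equal to $p_v$, then do the following:
\begin{itemize}
\item if $y=\ast$, let $y$ be a member of $R_v$ who is mobile at $v$,
\item replace $y$ by $x$ in $R_v$, run \textsf{DC build}$(v)$ and return $y$.
\end{itemize}
\item Find a side $j$ which is admissible for $x$ at $v$, and set $j':=1-j$.
\item If $y=\ast$ or $y\in R_{vj}$, set $y:=\textsf{DC replace}(vj,x,y)$.\\
Otherwise, set $z:=\textsf{DC replace}(vj,x,\ast)$, and then run \textsf{DC replace}$(vj',z,y)$.
\item In the reserve $S_v$, delete the tickets of $y$. If $z$ is defined, delete her tickets too and insert her compensation for side $j'$. Insert the compensation of $x$ for side $j$.
\item Replace $y$ by $x$ in $R_v$ and return $y$.
\end{enumerate}

\medskip
In the second case of Step 3, the newcomer goes to one side while the vacant seat is on the other. She pushes out a mobile agent $z$, who crosses over.

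The algorithm starts with \textsf{DC build} at the root. When $x$ replaces $y$, it runs \textsf{DC replace}$(\mathrm{root},x,y)$. The unused parts of the reserves are distributed only when the division is announced, as follows. We list from left to right the intervals of positive length which are currently handed out. We extend each of them to the right until it meets the next one or the point $1$, and we extend the first one to the left until $0$. These extensions are not recorded in the tree.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v$ be an internal node. We call \emph{period} of $v$ the time from one execution of \textsf{DC build}$(v)$ until the data of $v$ are next rebuilt or erased. The procedure \textsf{DC build} is recursive, so the decompositions at $v$ and at its ancestors do not change during a period of $v$. Furthermore:
\begin{quote}
$(\star)$ During a period of $v$, at most $p_v-1$ calls of \textsf{DC replace} at $v$ go beyond Step 1. Each of them makes at most one call at each child of $v$.
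\end{quote}
We first check that the algorithm never gets stuck. This requires that the reserves do not overflow and that Step 1 of \textsf{DC replace} finds a mobile resident.

\medskip
\emph{The reserves do not overflow.} A call at $v$ inserts at most $2K$ tickets in $S_v$. By Lemma~\ref{lem:split}(c) and $(\star)$, the number of tickets in $S_v$ never exceeds
\[
(K+1)(n_{v0}-3p_v)+K+2K(p_v-1)\leq(K+1)n_{v0}-Kp_v .
\]
Since $Kp_v\geq n_v\geq2n_{v0}$, this is at most $(K-1)n_{v0}=(1-1/K)\,Kn_{v0}$. So the hypothesis of Proposition~\ref{prop:lazy} is satisfied.

\medskip
\emph{Every node has a mobile resident.} We prove the following statement by induction on $d$.
\begin{quote}
$H_d$: A node $v$ of depth $d$ never has more than $b_d=\dfrac{32d}{K}\cdot\dfrac{n}{2^d}$ residents who are blocked at $v$.
\end{quote}
Nobody is blocked at the root, so $H_0$ holds. Assume $H_d$, and let $u$ be a child of a node $v$ of depth $d$. An agent is blocked at $u$ if and only if she is blocked at $v$ or is not free at $v$. This property does not change during a period of $v$.

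At the beginning of the period, the set $B$ given to \textsf{Split} has at most $b_d$ members. By Lemma~\ref{lem:split}(b), the node $u$ then receives at most $(b_d+1)/2+3p_v$ agents who are blocked at $u$. By $(\star)$, at most $p_v-1$ agents enter $R_u$ during the period. Moreover, \eqref{eq:period} and \eqref{eq:internal} give $p_v\leq 4n/(K2^d)$. Hence the number of blocked residents of $u$ is always at most
\[
\frac{b_d}{2}+4p_v\leq\frac{32d}{K}\cdot\frac{n}{2^{d+1}}+\frac{32}{K}\cdot\frac{n}{2^{d+1}}=b_{d+1}.
\]
This proves $H_{d+1}$.

As $d\leq\ell$ and $K=64\ell$, we have $b_d\leq n/2^{d+1}$. On the other hand, \eqref{eq:weights} gives $n/2^d<n_v+1\leq2n_v$. Thus $b_d<n_v$, and some resident of $v$ is mobile at $v$.

\medskip
\emph{The division is proportional.} We say that a leaf $v$ is \emph{valid} if $X_v$ is divided among its $n_v$ residents by the Even-Paz algorithm. We say that an internal node $v$ is \emph{valid} if:
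\begin{itemize}
\item its children are valid and $R_v=R_{v0}\sqcup R_{v1}$,
\item for $j=0,1$, side $j$ is admissible at $v$ for all the members of $R_{vj}$,
\item the tickets in $S_v$ are exactly the compensations of the residents for their sides.
\end{itemize}
By Lemma~\ref{lem:split}(a), \textsf{DC build}$(v)$ makes $v$ valid.

We claim that \textsf{DC replace}$(v,x,y)$, applied to a valid node, leaves it valid and replaces one former resident by $x$. This resident is the returned agent. She is $y$ if $y\neq\ast$, and she is mobile at $v$ if $y=\ast$. The claim is clear when the call ends in Step 1. Otherwise we use induction on the height of $v$. In the first case of Step 3, $x$ enters a side which is admissible for her, and an agent who is mobile at $vj$ is also mobile at $v$. In the second case, $z$ is mobile at $vj$, hence free at $v$, so side $j'$ is admissible for her. After the two recursive calls, $x$ has replaced $z$ in $R_{vj}$ and $z$ has replaced $y$ in $R_{vj'}$. In both cases Steps 4 and 5 update the tickets and $R_v$ accordingly. This proves the claim.

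Therefore the root is valid after each replacement. Now, every resident $i$ of a valid node $v$ holds a part of $X_v$ worth at least $\mu_i(X_v)/n_v$. For a leaf this is the guarantee of the Even-Paz algorithm. For an internal node it follows from the same statement for the children, from Proposition~\ref{prop:lazy} and from \eqref{eq:value}. At the root we obtain that every agent has at least $1/n$.

The reserves and the intervals of the leaves form a partition of the cake, so the shares are disjoint. An agent has one interval in her leaf, and at most $K$ intervals in the reserve of each ancestor of this leaf. This makes at most $1+K\ell=\bigO(\log^2n)$ intervals. The final extensions give a partition of the whole cake. They do not increase the number of intervals and do not decrease any value.

\medskip
\emph{Complexity.} All capacities are at most $Kn$, so their logarithms are $\bigO(\ell)$. Without its recursive calls, and apart from Step 1, \textsf{DC build} at a node $u$ costs $\bigO(Kn_u\ell)$. The dominant term is the initialization of the reserve. In the subtree of $v$ there are at most $\ell+1$ levels, and the weights on each level add up to at most $n_v$. At most $n_v(1+K\ell)$ intervals are taken back. Thus \textsf{DC build}$(v)$ costs $\bigO(n_v\ell^3)$ in total. For the root, this is the first assertion of the theorem.

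We now charge $\bigO(\ell^5)$ to each call of \textsf{DC replace}, its recursive calls being charged separately.
\begin{itemize}
\item Rebuilding a leaf costs $\bigO(\ell^4)$, because its weight is less than $K$.
\item When Step 1 rebuilds an internal node $v$, we spread the cost $\bigO(n_v\ell^3)$ over the $p_v\geq n_v/K$ calls at $v$ since its counter was last set to $0$. Each call pays $\bigO(\ell^4)$, and pays only once.
\item Step 2 asks three queries, which also give the compensation of $x$. The compensation of $z$ takes at most three more. Step 4 makes at most $2K$ deletions and $2K$ insertions. We apply Proposition~\ref{prop:lazy} to each period of $v$, and we charge $\bigO(K\ell^3)$ to each insertion. The call is thus charged $\bigO(K^2\ell^3)=\bigO(\ell^5)$.
\end{itemize}

A call with $y=\ast$ makes at most one recursive call, again with $\ast$. So it leads to at most $\ell+1$ calls, itself included. A call with $y\neq\ast$ makes at most one recursive call of each of the two kinds. Hence a replacement leads to $\bigO(\ell^2)$ calls. All the counters start from $0$, so the first $T$ replacements cost $\bigO(T\ell^7)$. This bounds the number of queries.

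It remains to count the disturbances. Compare the families of intervals handed out before and after a replacement. We pass from the first family to the second by removing intervals one by one and then adding intervals one by one, and the number of these operations is at most the cost of the replacement. Each operation affects only the interval concerned and the extensions of its two neighbours. Thus the number of disturbed agents is at most three times the cost, and the theorem is proved.
\end{proof}

\section{The case of connected shares}\label{sec:connected}

As in the lower bound of Woeginger and Sgall \cite{WoegingerSgall}, we use measures which force the order of the shares. Here the forced order is the order of arrival.

Set $x_j=j/(n+1)$ for $0\leq j\leq n+1$. We call \emph{blocks} the $n+1$ intervals $[x_j,x_{j+1}]$, and we cut each block into $n+T$ cells of equal length. For $1\leq i\leq n+T$, the measure $\mu_i$ is uniform on the union of the $i$-th cells of all the blocks. So every block is worth $1/(n+1)$ to every agent. The initial agents are $1,\dots,n$, and in the $t$-th replacement agent $n+t$ replaces agent $t$. At time $t$, that is after $t$ replacements, the present agents are $t+1,\dots,t+n$.

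\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Consider a simple proportional division at time $t$. Since $1/n>1/(n+1)$, no share is contained in a block. Hence each share has one of the points $x_1,\dots,x_n$ in its interior. There are $n$ shares, so each of them has exactly one such point in its interior. Let $i_j$ be the agent who gets $x_j$. Her share is contained in $[x_{j-1},x_{j+1}]$. She has only two cells there, each worth $1/(n+1)$, so her share meets both of them in a set of positive length.

In the block $[x_j,x_{j+1}]$, where $1\leq j<n$, the share of $i_j$ meets cell number $i_j$, the share of $i_{j+1}$ meets cell number $i_{j+1}$, and the first share is on the left of the second. Thus $i_j<i_{j+1}$. It follows that $i_j=t+j$ for all $j$. So the point in the interior of the share of agent $i$ at time $t$ is $x_{i-t}$. It changes at each replacement, and this proves the first assertion.

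Now run on this input a deterministic algorithm which always maintains a simple proportional division. We say that a point is \emph{named} for agent $i$ if it is an endpoint in an evaluation query to $i$, or the starting point or the answer of a cut query to $i$. We claim that every share $P$ given to $i$, regarded as a closed interval, contains a point named for $i$.

Suppose that it does not. Let $u$ be the largest named point on the left of $P$, or $u=0$ if there is none. Let $w$ be the smallest named point on the right of $P$, or $w=1$ if there is none. As $P\neq[0,1]$, the set $[u,w]\setminus P$ has positive length. We modify $\mu_i$ on $[u,w]$ by spreading the positive mass $\mu_i([u,w])$ uniformly on $[u,w]\setminus P$. The distribution function $F$ of the measure is unchanged outside $(u,w)$, and $(u,w)$ contains no named point. Furthermore, if $w$ is named, then $w\notin P$, so the new function satisfies $F(x)<F(w)$ for all $x<w$. Hence all the evaluation queries and all the cut queries have the same answers as before. The algorithm still gives $P$ to agent $i$, but now $P$ is worth $0$ to her. This contradiction proves the claim.

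An agent who is present at $k$ different times receives shares contained in $[x_{j-1},x_{j+1}]$ for $k$ different values of $j$. A point belongs to at most three of these intervals, and a query names at most two points. So this agent answers at least $k/6$ queries. At time $t$, there are $\min(t,n)$ present agents with a number larger than $n$, and these agents cannot be queried during the initialization. As $T\geq n$, the number of queries asked during the replacements is at least
\[
\frac16\sum_{t=1}^{T}\min(t,n)=\frac16\Big(nT-\frac{n(n-1)}{2}\Big)\geq\frac{nT}{12}.\qedhere
\]
\end{proof}

\end{document}
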